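# Structure-Preserving Securities for Arbitrary Bayesian Networks: A One-Bit Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennock and Xia [14] characterized the logical formulas that can be traded in a *logarithmic market scoring rule (LMSR)* market without changing the structure of a *decomposable* Bayesian network of prices. We characterize the structure-preserving securities for *every* network structure, allowing real-valued payoffs and bets that are conditional on arbitrary events. Each such security acts on a single block of the network, and can be priced and traded in polynomial time regardless of the network's treewidth. For every other security, the best approximation of the updated prices on the same network has worst-case KL divergence at least one bit, and this constant is optimal. We also address a question of Pennock and Xia about restricted sets of securities. For almost every initial price distribution, a set of securities keeps the prices on the network only if each of its members is structure preserving.

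## 1 Introduction

A combinatorial prediction market lets agents bet on several uncertain variables together. An agent may buy a security that pays \$1 if a candidate wins two particular states. She may also bet that the candidate wins the election *given* that he is nominated, with a refund if he is not. Hanson's LMSR market maker [6] prices all these bets by one probability distribution, which it revises after each trade. This distribution has exponentially many entries, and computing prices is #P-hard [2].

One remedy is to store the prices in a Bayesian network. This is exact as long as the traded securities are *structure preserving*, meaning that the new prices always factorize over the old graph. Chen, Goel, and Pennock [3] found such securities for tournaments. Pennock and Xia [14, Theorem 2] characterized all structure-preserving formulas for decomposable graphs, and gave a polynomial-time update. They also proved that every other graph fails to admit some bet on a single variable.

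Sun et al. [16] and Laskey et al. [8] added conditional bets and asset management, working with bets inside one clique of a junction tree. These trades preserve the junction tree but may destroy independences of the original network, and their cost is exponential in the treewidth. Peng and Ding [11] observed a similar loss of independences when fitting a network to probability constraints. More recent market makers use range searching [7], a pairwise model [15], or coupled LMSR books [10].

This work leaves three questions. Which securities does a given non-decomposable graph admit? Which conditional bets does it admit, beyond bets on one entry of a conditional probability table [13]? And can the class be enlarged by tolerating a small pricing error?

**Our contribution.** We answer all three questions (Theorem 1). The variables of any directed acyclic graph divide into decomposable *blocks*, whose members share their parents outside the block. We prove that a security is structure preserving exactly when its condition fixes the outside parents of one block, and both its condition and its payoff are otherwise sums of functions on cliques of that block. Every other security has worst-case error at least one bit, however large the network is. The treatment of arbitrary conditions and the error bound go beyond [14] even for decomposable graphs. We then show that knowing the initial prices almost never enlarges the class (Theorem 2).

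Several ingredients are known. The recursion defining the blocks is Chickering's procedure for finding compelled edges [4]. Compelled structure also appears in work on selection bias [1] and on symmetries of Gaussian graphical models [5]. Our update algorithm is standard variable elimination, as in [9, 12, 14]. The main new work is the proof that no other security preserves the structure, even approximately.

## 2 Preliminaries

### 2.1 LMSR-based Markets and Conditional Securities

There are $n$ variables $X_1,\dots,X_n$, which we identify with their indices. Variable $k$ has domain $\Omega_k=\{1,\dots,l_k\}$, with $l_k\ge2$. The set of outcomes is $\Omega=\prod_k\Omega_k$. For a set $A$ of variables, $\Omega_A$ is the set of its valuations and $x_A$ is the restriction of an outcome $x$. The point mass at $x$ is $\delta_x$.

If the market maker owes $\omega(x)$ in outcome $x$, the LMSR cost function with liquidity $b$ is $b\ln\sum_xe^{\omega(x)/b}$. The *market price distribution* is $p(x)\propto e^{\omega(x)/b}$.

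A *security* $(f\mid H)$ consists of an event $H\subseteq\Omega$ and a payoff $f:H\to\mathbb R$. The purchase is refunded if $H$ fails. The securities in [14] are the case where $H=\Omega$ and $f$ is a formula, that is, a 0-1 function. We encode a security by two functions on $\Omega$:
$$u=\mathbf 1_H,\qquad v=f\,\mathbf 1_H .$$

An agent who pays $b\Lambda$ for $\Delta b$ shares holds the net position $b(\Delta v-\Lambda u)$. This position must leave the cost function unchanged. Hence the new price distribution is
$$T_\Delta p=p\,e^{\Delta v-\Lambda u},\qquad \Lambda=\ln \mathbb E_p[e^{\Delta f}\mid H].\tag{1}$$
The trade reweights the outcomes in $H$ by $e^{\Delta f}$, keeps their total mass, and changes nothing outside $H$. The instantaneous price is $\mathbb E_p[f\mid H]$. When $p(H)=0$ we set $T_\Delta p=p$, which makes $T_\Delta$ continuous.

Two outcomes *clash* if both lie in $H$ and their payoffs differ. A security is *nontrivial* if some two outcomes clash, or equivalently if $u$ and $v$ are linearly independent. Trivial securities never move prices.

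### 2.2 Bayesian Networks and Approximation Error

Let $G$ be a directed acyclic graph (DAG) on the variables, numbered so that parents precede children. Let $\mathbf{Pa}(k)$ be the set of parents of $k$. A *clique* is a possibly empty set of pairwise adjacent variables. $G$ is *decomposable* if every parent set is a clique.

Let $M$ be the set of distributions $p(x)=\prod_k\theta_k(x_k\mid x_{\mathbf{Pa}(k)})$, where each $\theta_k$ is a conditional probability table (CPT). The set $M$ is compact, and its strictly positive members form a dense subset $M^+$.

For any distribution $p$, Gibbs' inequality applied to each CPT gives the standard identity
$$d(p):=\min_{q\in M}\mathrm{KL}(p\,\|\,q)=\sum_k\mathrm{Ent}_p(X_k\mid X_{\mathbf{Pa}(k)})-\mathrm{Ent}_p(X_1,\dots,X_n).\tag{2}$$
Divergence and entropy are measured in bits. By (2), $d$ is continuous.

**Definition 1** *A security is* structure preserving *for $G$ if $T_\Delta p\in M$ for all $p\in M$ and $\Delta\in\mathbb R$. Its* error *is*
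$$\mathrm{err}(f\mid H)=\sup\{d(T_\Delta p):p\in M^+,\ \Delta\in\mathbb R\}.$$

The error is a lower bound on the worst-case divergence of any updating method that keeps the graph $G$, whatever its running time.

## 3 Blocks and Local Securities

In this section we define the securities that will turn out to be structure preserving.

**Definition 2** *The* base *$B(k)$ of a variable is defined recursively. If $k$ has a last parent $m$ and*
$$B(m)\subseteq\mathbf{Pa}(k)\subseteq\mathbf{Pa}(m)\cup\{m\},$$
*then $B(k)=B(m)$. Otherwise $B(k)=\mathbf{Pa}(k)$. The* block *of a base $C$ is $U_C=\{k:B(k)=C\}$. A* context *is a pair $(C,c)$, where $C$ is the base of some variable and $c\in\Omega_C$.*

**Definition 3** *For a context $(C,c)$, let $S_{C,c}$ be the linear space of functions*
$$\mathbf 1[x_C=c]\sum_Kg_K(x_K),$$
*where $K$ ranges over the cliques contained in $U_C$ and the $g_K$ are arbitrary. A security is* local *if $u,v\in S_{C,c}$ for some context $(C,c)$.*

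**Example 1** Take six binary variables. Variables 1 and 2 have no parents, and
$$\mathbf{Pa}(3)=\{1,2\},\quad \mathbf{Pa}(4)=\{1,2,3\},\quad \mathbf{Pa}(5)=\{1,2,4\},\quad \mathbf{Pa}(6)=\{5\}.$$
The blocks are $U_\emptyset=\{1,2\}$, $U_{\{1,2\}}=\{3,4,5\}$, and $U_{\{5\}}=\{6\}$. The bet on
$$(X_4=1\wedge X_3=1)\vee(X_4=2\wedge X_5=1)\quad\text{given}\quad X_1=X_2=1$$
is local, although no CPT contains all its variables. The bet on $X_3=1$ given $X_1=1$ is not local, although one CPT contains both its variables.

For $k\in U_C$, put $N_k=\{k\}\cup(\mathbf{Pa}(k)\setminus C)$. We often view $h\in S_{C,c}$ as a function on $\Omega_{U_C}$, by setting $x_C=c$. For $A\subseteq U_C$, we write $h[x_A]$ for its value when $A$ takes the values $x_A$ and the rest of $U_C$ takes the value 1.

**Lemma 1** *Let $(C,c)$ be a context.*

*(a) A variable $k$ belongs to $U_C$ if and only if $\mathbf{Pa}(k)=C\cup K$ for a clique $K\subseteq U_C$. In particular, $C\cap U_C=\emptyset$, each $N_k$ is a clique, and the first member of $U_C$ has parent set $C$.*

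*(b) If the indicator of an event $[X_A=\xi]$ lies in $S_{C,c}$, then $A=C\cup K$ for a clique $K\subseteq U_C$, and $\xi_C=c$.*

*(c) The spaces of two different contexts have only the zero function in common.*

*(d) Every $h\in S_{C,c}$ satisfies*
$$h(x_{U_C})=h[\emptyset]+\sum_{k\in U_C}h_k(x_{N_k}),\qquad h_k(x_{N_k})=h[x_{N_k}]-h[x_{N_k\setminus\{k\}}].\tag{3}$$

**Proof:** (a) We prove "only if" by induction on $k$. If $B(k)=\mathbf{Pa}(k)$, take $K=\emptyset$. Otherwise the last parent $m$ lies in $U_C$, so $\mathbf{Pa}(m)=C\cup K'$ for a clique $K'\subseteq U_C$. Then $C\subseteq\mathbf{Pa}(k)\subseteq C\cup K'\cup\{m\}$, and $K'\cup\{m\}$ is a clique. The three particular claims follow.

For "if", note that $B(k)$ is determined by the set $\mathbf{Pa}(k)$. When $K=\emptyset$, the variable $k$ has the same parents as the first member of $U_C$, and hence the same base. Otherwise the last member $m$ of $K$ is the last parent of $k$, and Definition 2 gives $B(k)=B(m)=C$.

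(b) The indicator vanishes outside $[X_C=c]$. Since all domains have at least two values, $C\subseteq A$ and $\xi_C=c$. The indicator depends on every variable in $A$, so $A\subseteq C\cup U_C$. It has a nonzero mixed second difference in any two variables of $A\setminus C$. Members of $S_{C,c}$ have zero mixed difference in nonadjacent variables of $U_C$, so $A\setminus C$ is a clique.

(c) Suppose $0\ne h\in S_{C,c}\cap S_{C',c'}$. If $C=C'$, then $c=c'$ by considering the support of $h$. So assume $C\ne C'$. The function $h$ depends on every variable of $C\cup C'$, which gives $C\setminus C'\subseteq U_{C'}$ and $C'\setminus C\subseteq U_C$. If both differences were nonempty, their members would be parents of each other by (a). We may therefore assume $C\subsetneq C'$.

Now $U_{C'}$ is disjoint from $C\cup U_C$, so $h$ does not depend on it. Thus $h$ is a multiple of $\mathbf 1[x_{C'}=c']$. By (b), $C'=C\cup K$ for a clique $K\subseteq U_C$. By (a), the first member of $U_{C'}$ belongs to $U_C$, a contradiction.

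(d) Change the variables of $U_C$ from 1 to their values in $x$, in increasing order. The effect of changing $k$ depends only on $k$ and its neighbors. Its earlier neighbors in $U_C$ are $N_k\setminus\{k\}$, and its later neighbors still have value 1. So the effect is $h_k(x_{N_k})$. □

For 0-1 payoffs, locality has a logical description. Call an event $[X_C=c,\,X_K=\xi]$ a *cell* of $(C,c)$ if $K\subseteq U_C$ is a clique.

**Proposition 1** *The indicator of an event lies in $S_{C,c}$ if and only if the event is a disjoint union of cells of $(C,c)$. Hence a bet on a formula $F$ given $H$ is local if and only if $H\wedge F$ and $H\wedge\neg F$ are disjoint unions of cells of the same context.*

**Proof:** Indicators of cells lie in $S_{C,c}$. Conversely, let $h\in S_{C,c}$ be a 0-1 function. We use induction on the last $k\in U_C$ on which $h$ depends. If there is none, $h$ is zero or the indicator of the cell $[X_C=c]$.

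Otherwise let $h^-=\min_{x_k}h$. By (3), $h-h^-=h_k-\min_{x_k}h_k$. This is a 0-1 function of $x_{N_k}$, and hence a sum of cell indicators. So $h^-$ is a 0-1 function in $S_{C,c}$, and the induction hypothesis applies to it. The cells obtained are disjoint because $h\le1$. The last statement follows by applying this to $v$ and $u-v$. □

## 4 Characterizing Structure-preserving Securities for All DAGs

We now state the main theorem.

**Theorem 1** *Let $G$ be any DAG and $(f\mid H)$ any nontrivial security. The following are equivalent.*

1. *$(f\mid H)$ is local.*
2. *$(f\mid H)$ is structure preserving for $G$.*
3. *$\mathrm{err}(f\mid H)<1$.*

*The constant 1 cannot be increased.*

*Moreover, the context $(C,c)$ of a local security is unique, and can be found by evaluating $u$ and $v$ at one outcome per CPT entry. Given the context and CPTs with $p(H)>0$, the price, the cost of a trade, and the updated CPTs can be computed with $O(|U_C|\,w)$ evaluations and operations on table entries, where $w=\max_{k\in U_C}|\Omega_{N_k}|$. Only the rows with $X_C=c$ in the CPTs of $U_C$ change.*

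Section 4.1 proves that local securities are structure preserving. Section 4.2 reduces the converse to a property of the last variable, and Section 4.3 derives that property from the error bound.

### 4.1 Updating Prices for Local Securities

Let $u,v\in S_{C,c}$, let $U=U_C$, and let $p\in M$ have CPTs $\theta_k$. We may assume $p(H)>0$. Define
$$q(x_U)=\prod_{k\in U}\theta_k(x_k\mid c,x_{N_k\setminus\{k\}}).$$
Let $A$ consist of $C$ and its ancestors. By Lemma 1(a), $A$ is disjoint from $U$, and both $A$ and $A\cup U$ are closed under taking parents. Summing out the remaining variables shows that $q=p(X_U\mid X_C=c)$. Since $H\subseteq[X_C=c]$,
$$\mathbb E_p[f\mid H]=\frac{\mathbb E_q[v]}{\mathbb E_q[u]},\qquad e^\Lambda=\frac{\mathbb E_q[e^{\Delta v}]-1+\mathbb E_q[u]}{\mathbb E_q[u]}.\tag{4}$$

If the clique $N_k\setminus\{k\}$ is nonempty, let $m(k)$ be its last member. Then $N_k\setminus\{k\}\subseteq N_{m(k)}$. So the marginals $q(x_{N_k})$ can be computed in increasing order of $k$, with $O(w)$ operations each. By (3), they give $\mathbb E_q[u]$ and $\mathbb E_q[v]$.

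**Algorithm 1:** Reweight

**Input**: The tables of $q$ and a function $g\in S_{C,c}$.
**Output**: $Z=\mathbb E_q[e^g]$, and CPTs $\theta'_k$ for $k\in U$ whose product is $qe^g/Z$.

1. Decompose $g$ by (3). Set $Z\leftarrow e^{g[\emptyset]}$ and $\psi_k(x_{N_k})\leftarrow\theta_k(x_k\mid c,x_{N_k\setminus\{k\}})\,e^{g_k(x_{N_k})}$.
2. For each $k\in U$, in decreasing order:
   - Set $\sigma_k\leftarrow\sum_{x_k}\psi_k$ and $\theta'_k\leftarrow\psi_k/\sigma_k$.
   - If $N_k=\{k\}$, multiply $Z$ by $\sigma_k$. Otherwise multiply $\psi_{m(k)}$ by $\sigma_k$.

Each $\psi_k$ is always $\theta_k$ times a positive function. Hence $\sigma_k>0$, even if the CPTs contain zeros. Throughout the loop, $qe^g$ equals $Z$ times the product of the finished $\theta'_k$ and the unfinished $\psi_k$. At the end $\prod_k\theta'_k$ sums to one, so the output is correct. The algorithm uses $O(|U|w)$ operations.

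Run it first with $g=\Delta v$ to obtain $\Lambda$ from (4). Then run it with $g=\Delta v-\Lambda u$, for which $Z=1$. This $g$ vanishes outside $[X_C=c]$. Replacing the rows with $X_C=c$ by the $\theta'_k$ therefore gives CPTs for $pe^g=T_\Delta p$. In particular, $T_\Delta p\in M$.

The context is unique by Lemma 1(c). To find it, test each context $(C',c')$ on the outcomes where $x_{C'}=c'$, one set $N_k$ with $k\in U_{C'}$ takes arbitrary values, and all other variables equal 1. This uses one outcome per CPT entry.

The true context shows a clash among its test outcomes. Otherwise some $v-\phi u$ would vanish on all of them, and hence everywhere by (3). No other context shows a clash. If $C'=C$ and $c'\neq c$, its test outcomes lie outside $H$. If $C'\ne C$, they all agree on $U_C$, so those in $H$ have equal payoffs.

### 4.2 Reduction to the Last Variable

Write an outcome as $(y,a)$, where $a\in\Omega_n$. A security is *regular* if, for $h\in\{u,v\}$ and all $a,a'\in\Omega_n$, the difference $h(y,a)-h(y,a')$ depends on $y$ only through $y_{\mathbf{Pa}(n)}$.

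A *rule* is a map $s:\Omega_{\mathbf{Pa}(n)}\to\Omega_n$, that is, a deterministic CPT for $X_n$. Put $h_s(y)=h(y,s(y_{\mathbf{Pa}(n)}))$. Then $(u_s,v_s)$ encodes a security on the graph $G-n$. A *reduction* of a security is the result of zero or more such steps.

**Lemma 2** *A nontrivial security is local if all its nontrivial reductions are regular.*

**Proof:** We use induction on $n$. Deleting $n$ changes no other variable's base. For $\pi\in\Omega_{\mathbf{Pa}(n)}$, let $e_\pi$ be the indicator of $[X_{\mathbf{Pa}(n)}=\pi]$.

*Case 1: $(u_s,v_s)$ is trivial for every rule $s$.* This includes $n=1$. Any two clashing outcomes must agree on $\mathbf{Pa}(n)$ and differ at $n$, because otherwise one rule would be consistent with both.

Fix clashing outcomes $x,x'$, and let $\pi$ be their common parent valuation. Every outcome in $H$ clashes with at least one of them, so $H\subseteq[X_{\mathbf{Pa}(n)}=\pi]$. The function $v-f(x)u$ vanishes whenever $X_n=x_n$. By regularity, it depends only on $\mathbf{Pa}(n)\cup\{n\}$. The same holds for $v-f(x')u$, and hence for $u$ and $v$. Since $\mathbf{Pa}(n)\cup\{n\}=B(n)\cup N_n$, the security is local with context $(B(n),\pi_{B(n)})$.

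*Case 2: $(u_s,v_s)$ is nontrivial for some rule $s$.* By induction, $u_s,v_s\in S_{C,c}$ for a context of $G-n$. By regularity, the pair
$$(\alpha,\beta)=\big(u(y,a)-u_s(y),\ v(y,a)-v_s(y)\big)$$
depends only on $a$ and $\pi=y_{\mathbf{Pa}(n)}$. Call $\pi$ *active* if this pair is nonzero for some $a$. We claim that $e_\pi\in S_{C,c}$ for every active $\pi$.

Change $s(\pi)$ to such an $a$. The new reduction is
$$u'=u_s+\alpha e_\pi,\qquad v'=v_s+\beta e_\pi .$$
If it is trivial, then $\lambda u'+\mu v'=0$ for some $(\lambda,\mu)\ne(0,0)$. So $(\lambda\alpha+\mu\beta)e_\pi=-(\lambda u_s+\mu v_s)$ is a nonzero member of $S_{C,c}$, and the claim holds.

If it is nontrivial, then by induction $u',v'\in S_{C',c'}$ for some context. The nonzero function
$$\beta u'-\alpha v'=\beta u_s-\alpha v_s$$
lies in both spaces, so the two contexts coincide by Lemma 1(c). Subtracting gives $\alpha e_\pi,\beta e_\pi\in S_{C,c}$, and the claim holds again.

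If no $\pi$ is active, then $u=u_s$ and $v=v_s$, and we are done. Otherwise, Lemma 1(b) shows that $\mathbf{Pa}(n)=C\cup K$ for a clique $K\subseteq U_C$, and that $\pi_C=c$ for every active $\pi$. By Lemma 1(a), $n$ belongs to $U_C$ in $G$. The functions $u-u_s$ and $v-v_s$ are linear combinations of indicators of events $[X_{\mathbf{Pa}(n)}=\pi,\,X_n=a]$ with $\pi$ active. These events are cells of $(C,c)$, so $u,v\in S_{C,c}$. □

### 4.3 Forcing One Bit of Error

A *fork* of two distinct outcomes is a variable on which they differ while agreeing on its parents. The first variable on which they differ is always a fork. We call the outcomes *linked* if they have no other fork. Their *midpoint* is $\frac12(\delta_x+\delta_{x'})$.

**Lemma 3** *(a) The midpoint $p$ of an unlinked pair has $d(p)\ge1$. (b) Every distribution supported on pairwise linked outcomes lies in $M$.*

**Proof:** (a) In (2), each fork contributes one bit to the sum, and the joint entropy is one bit.

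(b) Fix $k$. Consider two different valuations of $X_1,\dots,X_{k-1}$ that have positive probability and agree on $\mathbf{Pa}(k)$. Take an outcome of the support extending each. These two outcomes already have a fork before $k$, so they agree at $k$. The two conditional distributions of $X_k$ are therefore the same point mass. Thus the chain rule factorizes the distribution over $G$. □

Let $R$ be the closure of $\{T_\Delta p:p\in M^+,\Delta\in\mathbb R\}$. By continuity, $R$ contains $T_\Delta p$ for every $p\in M$, and $d\le\mathrm{err}(f\mid H)$ on $R$. We say that the security *splits* if $R$ contains the midpoint of an unlinked pair. By Lemma 3(a), a security that splits has error at least 1.

**Lemma 4** *(a) Let $x'\in H$. Suppose distributions $p_\epsilon\in M$ converge to $q$, where $p_\epsilon(x')>0$, $q(x')=0$, and $q(H)>0$. Suppose also that all other outcomes of $H$ in the support of $p_\epsilon$ have a common payoff, different from $f(x')$. Then, for each $\lambda\in[0,1]$, $R$ contains the distribution obtained from $q$ by moving a fraction $\lambda$ of the mass of every outcome in $H$ to $x'$.*

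*(b) Suppose the security does not split, and $x,x'$ clash. Then some $x''\in\prod_k\{x_k,x'_k\}$ clashes with $x$ and is linked to $x$.*

**Proof:** (a) For $0<\lambda<1$ and small $\epsilon$, choose $\Delta$ so that $T_\Delta p_\epsilon(x')=\lambda p_\epsilon(H)$. The trade scales the rest of $H$ by a common factor. Now let $\epsilon\to0$. The cases $\lambda=0,1$ follow because $R$ is closed.

(b) Among the outcomes in the product that clash with $x$, choose $x''$ at minimum Hamming distance from $x$. Let $p_\epsilon$ start from $x$ and independently replace each $x_k$ by $x''_k$ with probability $\epsilon$. This product distribution lies in $M$. By minimality, $x''$ is the only outcome in its support that clashes with $x$. Part (a) with $\lambda=\frac12$ puts the midpoint of $x,x''$ in $R$, so they are linked. □

A *square* consists of four distinct outcomes $z^{rt}$, with $r,t\in\{0,1\}$, that have two properties. First, neither diagonal pair is linked. Second, every distribution on them that makes $r$ and $t$ independent lies in $M$. We call these the *product distributions* on the square. For a function $g$, put
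$$\kappa(g)=g(z^{00})+g(z^{11})-g(z^{01})-g(z^{10}).$$
On the square, $g$ is $\frac12\kappa(g)\mathbf 1[r=t]$ plus an affine function of $(r,t)$. A product distribution can cancel the affine part. So for each real $\gamma$ there is a positive product distribution $q$ on the square with
$$q\,e^{\gamma g}\ \propto\ \exp\big(\tfrac12\gamma\,\kappa(g)\,\mathbf 1[r=t]\big).\tag{5}$$
If $\kappa(g)\ne0$, the normalized right side tends to the midpoint of a diagonal as $\gamma\to\infty$.

**Lemma 5** *Suppose the security does not split, and the two ends of a side of a square clash. Then the whole square lies in $H$, and $\kappa(f)=0$.*

**Proof:** Suppose exactly two corners lie in $H$, say $z^{00}$ and $z^{01}$. Let $r$ be uniform, and independently let $t=1$ with probability $\epsilon$. Lemma 4(a), with $x'=z^{01}$ and $\lambda=1$, puts the midpoint of $z^{01},z^{10}$ in $R$. This is a contradiction.

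Suppose exactly three corners lie in $H$, and relabel so that $z^{11}\notin H$. The numbers $\phi_1=f(z^{10})-f(z^{00})$ and $\phi_2=f(z^{01})-f(z^{00})$ are not both zero. Given $L>0$, choose $\Delta$ so that one of
$$\alpha=L-\Delta\phi_1,\qquad\beta=L-\Delta\phi_2$$
is at most $-L$. Let $q(z^{rt})\propto e^{\alpha r+\beta t}$. Under $T_\Delta q$, the corner $z^{11}$ has mass at most $e^{-L}$, and the masses of $z^{00},z^{10},z^{01}$ are in the ratio $1:e^L:e^L$. As $L\to\infty$ we again obtain the midpoint of a diagonal.

So all four corners lie in $H$. Now $T_\Delta q\propto qe^{\Delta f}$ on the square, and (5) forces $\kappa(f)=0$. □

The next lemma is the central step. The difficulty is that $H$ may violate regularity in a region where no outcomes clash, so that prices supported in that region never move. We overcome this by bringing mass into the region from an outcome with a different payoff.

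**Lemma 6** *A nontrivial security that does not split is regular.*

**Proof:** Let $j<n$ be a non-parent of $n$. Fix values $z_i$ for all $i\ne j,n$, and let $\Phi\cong\Omega_j\times\Omega_n$ be the resulting grid of outcomes. We show that $u$ and $v$ are *additive* on $\Phi$, meaning a function of $x_j$ plus a function of $x_n$. Regularity then follows by changing the non-parents of $n$ one at a time. Every $2\times2$ subgrid of $\Phi$ is a square: its product distributions make all variables independent, and its diagonals have forks $j$ and $n$.

*Case 1: two outcomes of $\Phi$ clash.* By Lemma 4(b), some linked pair in $\Phi$ clashes. This pair differs in just one coordinate. The argument below treats the two coordinates symmetrically, so write the pair as $(r_0,t_0),(r_0,t_1)$.

By Lemma 5, the lines $(\cdot,t_0)$ and $(\cdot,t_1)$ lie in $H$, and their payoffs differ by a nonzero constant. Any $(r,t)\in H$ clashes with $(r,t_0)$ or $(r,t_1)$. By Lemma 5 again, the line $(\cdot,t)$ lies in $H$, and $f(\cdot,t)-f(\cdot,t_0)$ is constant.

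If $f(\cdot,t_0)$ is constant, then $u$ and $v$ depend only on $t$. Otherwise there is a clash within the line $(\cdot,t_0)$, and Lemma 5 gives $\Phi\subseteq H$. In both cases $u$ and $v$ are additive.

*Case 2: no two outcomes of $\Phi$ clash.* Then $v=\phi u$ on $\Phi$ for some constant $\phi$. Suppose, for a contradiction, that $\kappa(u)\ne0$ on a $2\times2$ subgrid $Q$. Then, in each of the two directions, $Q$ has a side with exactly one end in $H$.

Call an outcome a *rival* if it lies in $H$ and its payoff is not $\phi$. Rivals exist because the security is nontrivial. Choose a rival $x'$ that minimizes the size of
$$I=\{i\ne j,n:\ x'_i\ne z_i\}.$$
Since $\Phi$ contains no rival, $I\ne\emptyset$. Let $D$ be the set of outcomes with $x_i\in\{z_i,x'_i\}$ for all $i\ne j,n$. Variables outside $I\cup\{j,n\}$ are constant on $D$. By minimality, every rival in $D$ agrees with $x'$ on $I$.

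*Case 2a: some $i\in\{j,n\}$ has no neighbor in $I$.* Since $j$ and $n$ are nonadjacent, all neighbors of $i$ are constant on $D$. Choose $x\in Q\cap H$ and a value $a$ such that changing $x_i$ to $a$ gives an outcome outside $H$. By Lemma 4(b), some rival $x''\in D$ is linked to $x$.

Let $k$ be the first variable other than $i$ on which $x$ and $x''$ differ. It exists because $I\ne\emptyset$. It is a fork because $i\notin\mathbf{Pa}(k)$. Hence $x''_i=x_i$, since otherwise $i$ would be a second fork.

Consider $x$, $x''$, and the two outcomes obtained from them by changing coordinate $i$ to $a$. We check that they form a square. Both diagonals have forks $i$ and $k$. To represent a product distribution, start with CPTs for a mixture of $x$ and $x''$, which exist by Lemma 3(b). Let the variables outside $I\cup\{j,n\}$ take their constant values regardless of their parents. Then replace the CPT of $i$ by an independent choice between $x_i$ and $a$. No other variable is affected, because the children of $i$ are constant.

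This square has a clashing side and a corner outside $H$, contradicting Lemma 5.

*Case 2b: $j$ has a neighbor $j'\in I$, and $n$ has a neighbor $n'\in I$.* Here $n'$ is a parent of $n$, and possibly $j'=n'$. Let $q$ be a product distribution on $Q$ with $q(H)>0$. We define $p_\epsilon\in M$ as follows. By default, each $X_i$ takes the value $x'_i$ with probability $\epsilon$, and otherwise follows its marginal under $q$. There are these exceptions.

- If $X_{n'}=x'_{n'}$, then $X_n=x'_n$.
- If $j'$ is a parent of $j$ and $X_{j'}=x'_{j'}$, then $X_j=x'_j$.
- If $j'$ is a child of $j$ and $X_j\ne x'_j$, then $X_{j'}=z_{j'}$.

Each exception makes a variable depend on one of its parents, so these are valid CPTs. The support of $p_\epsilon$ lies in $D$ and contains $x'$, and $p_\epsilon\to q$ as $\epsilon\to0$. An outcome of the support that agrees with $x'$ on $I$ must equal $x'$. So $x'$ is the only rival in the support, and Lemma 4(a) applies.

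Let $x\in H$ and $x^*\notin H$ be the ends of a side of $Q$ in direction $j$. Taking $q=\delta_x$ and $\lambda=\frac12$ shows that $x'$ is linked to $x$. Taking $q=\frac12(\delta_x+\delta_{x^*})$ and $\lambda=1$ shows that $x'$ is linked to $x^*$. Delete the last coordinate of $x,x^*,x'$. The resulting outcomes of $G-n$ are distinct and pairwise linked. By Lemma 3(b), every mixture of them factorizes over $G-n$.

The parents of $n$ have one valuation throughout $Q$, and a different one at $x'$, because $n'\in I$. We can choose these two rows of the CPT of $n$ separately. Therefore
$$(1-\lambda)q+\lambda\delta_{x'}\in M$$
for every positive product distribution $q$ on $Q$ and every $0<\lambda<1$.

Trade from this distribution, letting $|\Delta|\to\infty$ with the sign that lowers the price of $x'$. This shows that $R$ contains
$$(1-\lambda)q+\lambda\,q(\cdot\mid H)\ \propto\ q\,e^{\gamma u},\qquad e^\gamma=1+\frac{\lambda}{(1-\lambda)q(H)}.$$
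For each $q$, every $\gamma>0$ arises from some $\lambda$. Since $\kappa(u)\ne0$, (5) shows that $R$ contains the midpoint of a diagonal of $Q$. So the security splits, a contradiction. □

### 4.4 Proof of the Theorem and Corollaries

**Proof of Theorem 1:** Section 4.1 proves that 1 implies 2, together with the algorithmic claims. If 2 holds, the error is zero, so 3 holds.

Assume 3. Then the security does not split. For any rule $s$, the map $y\mapsto(y,s(y_{\mathbf{Pa}(n)}))$ sends distributions that factorize over $G-n$ into $M$. It commutes with trading and preserves forks. Hence no reduction splits. By Lemma 6, all nontrivial reductions are regular. By Lemma 2, the security is local.

For the optimality of the constant, take two binary variables with no edge. The formula $X_1=1\wedge X_2=1$ is not local. Here $d$ is the mutual information of two bits, so its error is at most 1. □

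Our first corollary concerns the unconditional securities of [14].

**Corollary 1** *For any DAG, $U_\emptyset$ is the set of variables $k$ such that neither $k$ nor any ancestor of $k$ has two nonadjacent parents. An unconditional security is structure preserving if and only if its payoff is a sum of functions on cliques contained in $U_\emptyset$. A formula is structure preserving if and only if it is a disjoint union of events $[X_K=\xi]$ on such cliques.*

**Proof:** By Lemma 1(a), $k\in U_\emptyset$ exactly when $\mathbf{Pa}(k)$ is a clique contained in $U_\emptyset$. The first statement follows by induction. If $H=\Omega$, then $u\in S_{C,c}$ holds exactly when $C=\emptyset$. Now apply Theorem 1 and Proposition 1. Constant payoffs satisfy both sides of each equivalence. □

The set $U_\emptyset$ contains every variable exactly when $G$ is decomposable. In that case, Corollary 1 gives an explicit form for the class in [14, Theorem 2]. It also refines [14, Theorem 4] by identifying which single-variable bets a given graph admits.

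The second corollary covers the conditional edits used by Sun et al. [16].

**Corollary 2** *Let $k\notin A$. The bet on $[X_k=i]$ given $[X_A=\xi]$ is structure preserving if and only if $B(k)\subseteq A$ and $(A\cup\{k\})\setminus B(k)$ is a clique contained in the block of $k$.*

**Proof:** Under this condition, $u$ and $v$ are indicators of cells of one context. Conversely, suppose $u,v\in S_{C,c}$. By Lemma 1(b), $C\subseteq A$ and $(A\cup\{k\})\setminus C$ is a clique contained in $U_C$. This clique contains $k$, so $C=B(k)$. □

## 5 Markets with Known Initial Prices

Definition 1 quantifies over all prices in $M$, including some that a particular market may never reach. Call a set of securities *safe from $p$* if every finite sequence of trades in them, starting from $p$, stays in $M$. Pennock and Xia [14, Sections 4 and 7] asked for natural safe sets whose members need not be structure preserving. We show that such members can occur only for exceptional initial prices.

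Call $p\in M^+$ *generic* if its free CPT entries, meaning all but one entry of each row, are algebraically independent over $\mathbb Q$. The non-generic choices of CPTs form a single set of Lebesgue measure zero, which does not depend on the securities.

**Theorem 2** *Let $p\in M^+$, and suppose that $p$ is generic or that $G$ is decomposable. A set of securities is safe from $p$ if and only if all its members are structure preserving. For every non-decomposable $G$, this equivalence fails at the uniform distribution.*

**Proof:** The "if" part is immediate. For the converse, let $(f\mid H)$ be a nontrivial member of a safe set. Then $T_\Delta p\in M^+$ for every $\Delta$.

Suppose $G$ is decomposable. There is only one context, and its space $S$ contains the logarithm of every member of $M^+$. By (1), $\Delta v-\Lambda(\Delta)u\in S$ for $\Delta=1$ and $\Delta=-1$. The strict form of Jensen's inequality gives $\Lambda(1)+\Lambda(-1)>0$. Adding the two functions shows that $u\in S$, and then $v\in S$. So the security is local.

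Suppose $p$ is generic. A positive distribution $\rho$ lies in $M$ exactly when, for each $k$, its marginal on the first $k$ variables satisfies
$$\rho(y,a)\,\rho(y',a')=\rho(y,a')\,\rho(y',a)\tag{6}$$
for all $a,a'\in\Omega_k$ and all $y,y'$ that agree on $\mathbf{Pa}(k)$. These equations are homogeneous. Up to a common factor, the entries of $T_\Delta p$ are
$$p(x)\,p(H)\,e^{\Delta f(x)}\quad(x\in H),\qquad p(x)\sum_{x'\in H}p(x')e^{\Delta f(x')}\quad(x\notin H).$$

Substitute them into an equation (6), and collect terms with equal exponents. The result is a finite sum $\sum_\mu P_\mu(\theta)e^{\mu\Delta}=0$, where each $P_\mu$ is a polynomial with integer coefficients in the free CPT entries $\theta$. Distinct exponentials are linearly independent, so each $P_\mu$ vanishes at the entries of $p$. By genericity, each $P_\mu$ is the zero polynomial. Thus (6) holds after every trade from every member of $M^+$. By continuity, the security is structure preserving.

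Finally, the securities $[X_k=i]$ form a safe set from the uniform distribution, because trading them keeps all variables independent. If $G$ is not decomposable, one of them is not structure preserving, by Corollary 1. □

## 6 Limits of Approximate Price Updating

Both Pennock and Xia [14] and Sun et al. [16] suggest KL approximations for securities that are not structure preserving. Theorem 1 bounds the worst-case accuracy of every such method that keeps the graph fixed. The bound can also be stated in dollars.

**Proposition 2** *Suppose a security is not structure preserving, and let $\epsilon>0$. There are $p\in M^+$ and $\Delta$ such that every $q\in M$ differs from $T_\Delta p$ by at least $\sqrt2-1-\epsilon$ on the price of some event.*

**Proof:** By the proof of Theorem 1, the security splits. So it suffices to show that the midpoint of an unlinked pair $x,x'$ has total variation distance at least $\sqrt2-1$ from every $q\in M$.

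At each fork, $x$ and $x'$ use different entries of the same CPT row. Two forks give $q(x)\le\alpha\beta$ and $q(x')\le(1-\alpha)(1-\beta)$ for some $\alpha,\beta\in[0,1]$. By the Cauchy–Schwarz inequality, $\sqrt{q(x)}+\sqrt{q(x')}\le1$. Hence
$$\min\{q(x),\tfrac12\}+\min\{q(x'),\tfrac12\}\le\tfrac12+\big(1-\tfrac1{\sqrt2}\big)^2=2-\sqrt2 .$$
The total variation distance is one minus the left side. □

Theorem 1 and Proposition 2 allow arbitrarily large trades. For formulas, there is also a bound at each fixed trade size that does not depend on the network. Let $h_2$ be the binary entropy function.

**Proposition 3** *If an unconditional security with 0-1 payoffs is not structure preserving, then for every $\Delta\ne0$,*
$$\sup_{p\in M^+}d(T_\Delta p)\ \ge\ 1-h_2\Big(\frac1{1+e^{|\Delta|/2}}\Big)\ >\ 0 .$$

**Proof:** By Theorem 1 and Lemma 2, some reduction is not regular. It is again unconditional with 0-1 payoffs. By (2), appending a variable according to a rule does not change $d$. So we may assume that the security itself is not regular.

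There is then a square in coordinates $j$ and $n$, with $j\notin\mathbf{Pa}(n)$, on which $|\kappa(f)|\ge1$. Choose $q$ as in (5), with $g=f$ and $\gamma=\Delta$. Under $T_\Delta q$, both $X_j$ and $X_n$ are uniform on two values, and all other variables are constant. By (2),
$$d(T_\Delta q)=1-h_2\Big(\frac1{1+e^{|\Delta\kappa(f)|/2}}\Big).$$
Approximating $q$ by members of $M^+$ completes the proof. □

Proposition 3 does not extend to conditional bets. Take $n\ge2$ binary variables with no edges, let $H$ say that all variables are equal, and bet that they all equal 1. This security is not local, so its error is at least one bit. However, under any $p\in M$, one of the two outcomes in $H$ has mass at most $2^{-n}$. A trade of size $\Delta$ therefore moves mass at most $e^{|\Delta|}2^{-n}$. By (1), the sum of the two divergences between $p$ and $T_\Delta p$ is $|\Delta|/\ln2$ times the mass moved. So $d(T_\Delta p)\to0$ uniformly in $p$ as $n\to\infty$, and the supremum over $\Delta$ in Theorem 1 is needed.

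## 7 Future Work

Our error bounds concern worst-case prices, which may be close to deterministic. How large can the error be when all CPT entries are bounded away from zero? Theorem 2 leaves open which sets are safe from special initial prices on non-decomposable graphs, and the uniform distribution is the most natural case. Finally, an agent could trade several conditional securities in one transaction, so that their effects on the network cancel. Which such bundles are structure preserving?
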